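# How Does the Number of Clusters Govern the Running Time of Sequential k-Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential $k$-means moves one misclassified point at a time and updates the centroids immediately. Har-Peled and Sadri proved that it stops after $O(kn^2\Delta^2)$ moves on $n$ points of spread $\Delta$, and left open whether the dependence on the spread is necessary. This work settles the question. We show that the method stops after at most $(50n^3\log n)^{k-1}$ moves, in any dimension, from any initialisation and in any order. It is therefore strongly polynomial for every fixed $k$. Similar bounds hold for lazy $k$-means, and in expectation for Lloyd's method when each reassignment is skipped with a small probability. Further, we construct instances in $\mathbb R^3$ on which every order takes $(cn/k)^{(k-1)/4}$ moves. Thus, the worst case is $n^{\Theta(k)}$ for $k\le n^{0.99}$. The same instances show that when $k$ grows, the spread is necessary and its exponent 2 is optimal.

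## 1 Introduction

The $k$-means objective is a standard model of clustering, and it is usually optimised by reassigning points to their nearest centroid. Lloyd's method [9] reassigns all points at once. Its sequential counterpart, which goes back to MacQueen [10], updates the centroids after every single reassignment. Both stop at the same set of fixed points.

Worst-case guarantees for these methods are weak. Lloyd's method takes at most $n^{O(kd)}$ iterations in $\mathbb R^d$ [8], and can take exponentially many when $k$ grows with $n$ [2, 17]. The related Hartigan–Wong method can take exponentially many moves already for $k=2$ [11]. Smoothed analysis gives polynomial bounds [1], but only after the data have been perturbed.

Har-Peled and Sadri [6] obtained dimension-free bounds for the sequential method and for a lazy version of Lloyd's method. Their bounds are quadratic in the spread $\Delta$, the ratio of the largest to the smallest distance between data points. However, $\Delta$ can be exponential in the input size, and they left open whether it is needed. To our knowledge, no polynomial bound without it was known for either method, even with two clusters.

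We answer this question by giving reassignments a *margin*: a move between two clusters must gain a fixed fraction of the squared distance between their centroids. We first show that the sequential method, the lazy method and a slightly randomised Lloyd's method all have such a margin. Then, we prove that an inverse-polynomial margin alone implies termination in $n^{O(k)}$ steps. After that, we construct instances in which exactly one point is misclassified at a time. They show that the linear dependence of our exponent on $k$, and the quadratic dependence of the earlier bounds on $\Delta$, are both optimal.

## 2 Preliminary and Problem Definition

This section describes the reassignment methods, recalls the known bounds and states the problem. Logarithms have base 2.

### 2.1 Reassignment Methods for k-Means

The input is a multiset of $n\ge4$ points in $\mathbb R^d$. A clustering $(C_1,\dots,C_k)$ has centroids $\mu_1,\dots,\mu_k$ and cost $\Phi=\sum_a\sum_{x\in C_a}\|x-\mu_a\|^2$. A cluster that becomes empty stays empty and is ignored. For any nonempty multiset $S$ with centroid $\mu$, and any point $y$,

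$$\sum_{x\in S}\|x-y\|^2=\sum_{x\in S}\|x-\mu\|^2+|S|\,\|\mu-y\|^2. \tag{1}$$

Let $\alpha_x$ be the distance from $x$ to its own centroid, and $\beta_x$ its distance to a nearest centroid. The point is *misclassified* if $\alpha_x>\beta_x$. Its *target* is a cluster with a nearest centroid, with ties broken arbitrarily. A step moves some misclassified points to their targets and then recomputes the centroids.

**Sequential k-means.** Each step moves one misclassified point, chosen by any rule. This is SinglePnt in [6]. It includes MacQueen's update applied in repeated scans of the data.

**Lazy k-means.** Given $\varepsilon\in(0,1]$, each step moves all points with $\alpha_x>(1+\varepsilon)\beta_x$ [6].

**Lloyd's method with skipping.** Given $\kappa\in(0,1/2]$, each misclassified point independently stays with probability $\kappa$ and moves otherwise. Setting $\kappa=0$ would give Lloyd's method.

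Each method stops when no point is eligible to move.

### 2.2 An Upper Bound from the Spread

The sequential method takes $O(kn^2\Delta^2)$ steps, and the lazy method takes $O(n\Delta^2/\varepsilon^3)$ steps [6]. The bound $n^{O(kd)}$ counts Voronoi partitions. That argument does not apply to these two methods, because their intermediate clusterings need not be Voronoi partitions. Counting all clusterings gives only $k^n$.

### 2.3 Problem Definition

Let $T^*(n,k,d)$ be the largest number of steps of sequential $k$-means over all inputs, initial clusterings and orders. We aim to determine its growth. We also ask for the smallest $\lambda$ for which a bound $\mathrm{poly}(n,k)\,\Delta^\lambda$ holds.

## 3 Method

We first model the progress made by one step. Then, we turn this local progress into a global upper bound. Finally, we prove the lower bound.

### 3.1 Progress Modelling and the Margin of a Run

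A *run* is a possibly random sequence of clusterings with costs $\Phi_0,\Phi_1,\dots$, ending at a stopping time $T$. Step $t$ leads from time $t$ to time $t+1$. The history $\mathcal F_t$ contains everything decided before step $t$ is executed, including the targets and, for the sequential method, the selected point.

**Definition 3.1.** Let $\gamma,q\in(0,1]$. A run has *margin* $(\gamma,q)$ if, for every $t<T$, the history $\mathcal F_t$ determines a nonempty set $E_t$ of pairs of nonempty clusters with distinct centroids such that:

1. In step $t$, points move only between clusters paired in $E_t$, and $\Phi_{t+1}\le\Phi_t$.
2. With probability at least $q$ given $\mathcal F_t$, the step is *productive*, meaning that
$$\Phi_t-\Phi_{t+1}\ge\gamma\max_{\{a,b\}\in E_t}\|\mu^t_a-\mu^t_b\|^2 .$$

**Lemma 3.2.** *Sequential $k$-means has margin $(1/n,1)$. Lazy $k$-means has margin $(\varepsilon/3,1)$. Lloyd's method with skipping has margin $(1/(16n),\kappa)$.* (The proof is in Appendix A.1.)

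Intuitively, a point pulls its own centroid towards itself. Moving it transfers this pull, which lowers the cost even when the point lies almost on the boundary.

### 3.2 An Upper Bound without the Spread

A margin does not give an absolute lower bound on the gain, because two centroids can be arbitrarily close. We therefore measure progress relative to the clusters that are currently interacting.

A *grouping* $\Pi$ is a partition of $\{1,\dots,k\}$. For $Q\in\Pi$, let $m_Q^t$ be the centroid of $\bigcup_{a\in Q}C_a^t$. The *scatter* of $\Pi$ is

$$W_\Pi(t)=\sum_{Q\in\Pi}\sum_{a\in Q}|C_a^t|\,\|\mu_a^t-m_Q^t\|^2 .$$

By (1), $W_\Pi(t)+\Phi_t$ is the cost of the coarser clustering whose parts are these unions. A pair *crosses* $\Pi$ if its members lie in different groups. If no pair in $E_s,\dots,E_{t-1}$ crosses $\Pi$, the unions do not change, and hence

$$W_\Pi(t)-W_\Pi(s)=\Phi_s-\Phi_t. \tag{2}$$

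Let $G(s,t)$ be the graph on $\{1,\dots,k\}$ with edge set $E_s\cup\dots\cup E_{t-1}$. Its *rank* is $k$ minus its number of components. Let $\tau_j(s)$ be the first $t\ge s$ at which $G(s,t)$ has rank at least $j$ or $t=T$.

Lemma 3.3 states that the scatter grows by a definite factor while the groups become connected. Lemma 3.4 states that the scatter can visit only a few scales.

**Lemma 3.3.** *Suppose that $G(s,\tau_r(s))$ has rank $r\ge1$, and let $\Pi$ be its set of components. Suppose that the step ending at $\tau_j(s)$ is productive for each $1\le j\le r$. Then for some such $j$,*

$$W_\Pi(\tau_j(s))\ge(1+\eta_j)\,W_\Pi(s),\qquad\text{where }\eta_j=\gamma\,(2n)^{j-r-1}. \tag{3}$$

**Lemma 3.4.** *A time interval in which no pair crosses $\Pi$ contains no times $t_1<\dots<t_{2n+1}$ with $W_\Pi(t_1)>0$ and $W_\Pi(t_{i+1})\ge n^5\,W_\Pi(t_i)$ for all $i\le 2n$.*

The proofs are in Appendices A.2 and A.3. Note that a small $j$ gives little growth in (3), but is also reached quickly. The next proof balances these two effects.

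**Theorem 3.5.** *Every run with margin $(\gamma,q)$ satisfies*

$$\mathbb E\,T\le B^{k-1},\qquad\text{where } B=\frac{50\,n^2\log n}{\gamma q}.$$

*Proof.* We show by induction on $r$ that every finite stopping time $s\le T$ satisfies

$$\mathbb E[\tau_r(s)-s\mid\mathcal F_s]\le B^{r-1}. \tag{4}$$

No graph on $k$ vertices has rank $k$, so $T=\tau_k(0)$ and the theorem follows. The case $r=1$ holds because each $E_t$ is nonempty.

Assume (4) for $1,\dots,r$. Fix a stopping time $s_0$ and let $s_1=\tau_r(s_0)$. If $s_1=\tau_{r+1}(s_0)$, no further time needs to be counted. Otherwise $G(s_0,s_1)$ has rank exactly $r$. Let $\Pi$ be its set of components, and write $W=W_\Pi$. Let $\omega$ be the first $t\ge s_1$ at which $t=T$ or a pair of $E_t$ crosses $\Pi$. Then $\omega$ is a stopping time and $\tau_{r+1}(s_0)\le\omega+1$. By (2), $W$ is nondecreasing on $[s_1,\omega]$.

*Rounds.* We divide $[s_1,\omega]$ into consecutive rounds. A round that starts at $s<\omega$ proceeds in stages $j=1,2,\dots$, and stage $j$ ends at $\min(\omega,\tau_j(s))$. At that moment we use the first rule that applies:

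- (a) If the time is $\omega$, the round ends with reward $1$.
- (b) If the step ending at $\tau_j(s)$ was not productive, the round ends with reward $0$.
- (c) If (3) holds for $j$, the round ends with reward $\eta_j$.

If none applies, stage $j+1$ begins. Every round lasts at least one step.

Every round also ends by stage $r$. Indeed, suppose that stage $r$ is reached and neither (a) nor (b) applies. Then $G(s,\tau_r(s))$ has rank at least $r$ and no edge crossing $\Pi$, so its components are exactly $\Pi$. Lemma 3.3 gives (3) for some $j\le r$. Since the round did not end earlier, $j=r$.

*Length against reward.* Condition on $\mathcal F_s$, and let $\pi_j$ be the probability that stage $j$ begins. We have $\tau_j(s)\le\tau_j(\tau_{j-1}(s))$. By induction, the expected length of the round is therefore at most $\sum_j\pi_jB^{j-1}$.

Once a stage begins, it avoids rule (b) with conditional probability at least $q$. If the stage has length zero, the relevant step is already known to be productive. Otherwise, whether step $t$ completes the required rank is determined by $\mathcal F_t$, so Definition 3.1 applies to that step. As $\eta_1\le\dots\le\eta_r\le1$, the expected reward $R$ of the round is at least $\pi_j\,q^{r-j+1}\eta_j$ for every $j$. Using $B\ge4n/q$, the expected length is at most

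$$\frac R\gamma\sum_{j=1}^r\Big(\frac{2n}q\Big)^{r-j+1}B^{j-1}\le\frac{4n}{\gamma q}\,B^{r-1}R. \tag{5}$$

*Total reward.* Set aside the round ended by (a) and the first round ended by (c). Together they earn at most 2. After the latter round $W>0$, because a productive step has positive gain. Each later reward $\eta$ from rule (c) raises $\log W$ by at least $\log(1+\eta)\ge\eta$.

Group these later rounds greedily into blocks with total reward in $[5\log n,\,5\log n+1)$. Each complete block multiplies $W$ by at least $n^5$. By Lemma 3.4, there are at most $2n-1$ complete blocks. Thus, the total reward is always at most $2n(5\log n+1)+2\le12n\log n$.

Summing (5) over the rounds, we obtain

$$\mathbb E[\tau_{r+1}(s_0)-s_0\mid\mathcal F_{s_0}]\le B^{r-1}+\frac{48n^2\log n}{\gamma q}B^{r-1}+1\le B^r.\qquad\square$$

Any fixed execution of the sequential or lazy method is a deterministic run. Lemma 3.2 therefore gives the following bounds.

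**Corollary 3.6.** *For every input, dimension and initial clustering:*

1. *Sequential $k$-means takes at most $(50n^3\log n)^{k-1}$ steps, in any order.*
2. *Lazy $k$-means takes at most $(150n^2\log n/\varepsilon)^{k-1}$ steps.*
3. *Lloyd's method with skipping takes at most $(800n^3\log n/\kappa)^{k-1}$ steps in expectation.*

### 3.3 A Lower Bound for Every Order

**Theorem 3.7.** *There are constants $c,C>0$ with the following property. For all $k\ge2$ and $n\ge Ck$, there are $n$ distinct points in $\mathbb R^3$ and an initial clustering from which sequential $k$-means takes at least $(cn/k)^{(k-1)/4}$ steps. Before each step exactly one point $x$ is misclassified, and $\alpha_x>(1+n^{-2})\beta_x$.*

As in Vattani's construction [17], we use a chain of gadgets of geometrically increasing size, each of which restarts the next smaller one. Here each gadget is a reversible counter that restarts its neighbour $m$ times, while being only $O(\sqrt m)$ times larger.

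**Points.** Let $L=k-1$ and number the clusters $0,\dots,L$. For an odd $m\ge3$ and a large integer constant $C_0$, take

$$M=6m,\qquad\rho=\lceil9\sqrt m\,\rceil,\qquad w_i=\rho^i,\qquad N\ge C_0m^4 .$$

Let $e_i$ be the standard basis vector of $\mathbb R^3$ with index $i \bmod 3$. Put $c_0=0$ and $c_i=c_{i-1}+2w_ie_i$. At each $c_i$, place $N$ or $N+1$ *anchor* points.

Let $h(0),\dots,h(M)$ be the triangular wave $3,2,1,0,-1,-2,-3,-2,\dots$. Its *peaks*, where $|h|=3$, are the multiples of 6, and $h(M)=-3$. Let $u_j=h(j)-h(j-1)\in\{\pm1\}$. For $1\le i\le L$, *level $i$* consists of the points

$$p_{ij}=c_{i-1}+\Big(1+\frac{\theta_{ij}}N\Big)w_ie_i+\frac35u_jw_{i-1}e_{i-1},\qquad j=1,\dots,M,$$

where the offsets $\theta_{ij}$ are chosen in Lemma 3.8.

**States.** A *state* $(z_1,\dots,z_L)\in\{0,\dots,M\}^L$ denotes the following clustering. The anchors at $c_i$ are in cluster $i$. The point $p_{ij}$ is in cluster $i$ if $j\le z_i$, and in cluster $i-1$ otherwise. Write $h_i=h(z_i)$, and set $z_0=0$ and $h_{L+1}=2$.

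**Gates.** For $i\ge2$, put $\sigma_{ij}=1$ if $j\equiv0\pmod 6$ and $\sigma_{ij}=-1$ if $j\equiv1\pmod6$. These points are *gates*. All other $\sigma_{ij}$ are 0. For a gate, one of $j-1$ and $j$ is a peak. Let $\chi_j$ be the sign of $h$ at that peak. Put $\zeta_j=M$ if $\chi_j=1$, and $\zeta_j=0$ otherwise. Finally, define the integer

$$I_{ij}=10(z_i-j)+5+3h_{i+1}-\sigma_{ij}.$$

**Lemma 3.8.** *The offsets can be chosen so that the following hold in every state, even after each point is displaced by at most $N^{-2}$.*

1. *Each anchor is strictly closest to its own centroid. The two centroids closest to $p_{ij}$ are $\mu_{i-1}$ and $\mu_i$.*
2. *The point $p_{ij}$ is closer to $\mu_i$ if $I_{ij}>0$, and closer to $\mu_{i-1}$ if $I_{ij}<0$.*
3. *If $p_{ij}$ is a gate with $I_{ij}=0$ and $h_i=2\chi_j$, then item 2 holds with $\sigma_{ij}(\frac12-|z_{i-1}-\zeta_j|)$ in place of $I_{ij}$.*

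*In items 2 and 3, the two distances differ by a factor greater than $1+N^{-2}$.*

The proof is in Appendix A.4. Intuitively, the wave of level $i+1$ pushes the counter $z_i$ up or down, and a gate holds the counter until the level below has finished.

*Proof of Theorem 3.7.* Call level $i$ *rising* if $h_{i+1}\ge2$ and $z_i<M$. Call it *falling* if $h_{i+1}\le-2$ and $z_i>0$. Otherwise it is *idle*. The *next point* is $p_{i,z_i+1}$ for a rising level and $p_{i,z_i}$ for a falling level.

A non-idle level $i\ge2$ *waits* if moving its next point $p_{ij}$ would bring $z_i$ to a peak. Equivalently, $\sigma_{ij}=1$ if it is rising, and $\sigma_{ij}=-1$ if it is falling. In that case $h_i=2\chi_j$, and level $i-1$ is idle exactly when $z_{i-1}=\zeta_j$.

For $1\le\ell\le L+1$, call a state *$\ell$-regular* if:

- every level $i<\ell$ is idle and has $z_i\in\{0,M\}$;
- every level $i\ge\ell$ is non-idle and has $|h_{i+1}|=2$;
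- every level $i>\ell$ waits.

*Exactly one point is misclassified.* Consider an $\ell$-regular state and apply Lemma 3.8.

An idle level with $z_i=M$ has $h_{i+1}\ge-1$, so all its $I_{ij}$ are at least 1. An idle level with $z_i=0$ has $h_{i+1}\le1$, so all its $I_{ij}$ are at most $-1$. Neither has a misclassified point.

A rising level has $I_{ij}\ge10$ for $j\le z_i$ and $I_{ij}\le-8$ for $j\ge z_i+2$. Its next point has $I_{ij}=1-\sigma_{ij}$. A falling level has $I_{ij}\ge8$ for $j<z_i$ and $I_{ij}\le-10$ for $j>z_i$. Its next point has $I_{ij}=-1-\sigma_{ij}$.

In both cases only the next point can be misclassified. It is misclassified unless the level waits and the level below is non-idle. Thus, for $\ell\le L$, the only misclassified point is the next point of level $\ell$.

*Regularity is preserved.* The move changes $z_\ell$ by one. It can affect only the status of levels $\ell$ and $\ell-1$, the latter if $\ell\ge2$.

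- If $|h_\ell|$ goes from 1 to 2, level $\ell$ stays non-idle, and it waits if $\ell\ge2$. The new state is $\ell$-regular or $(\ell-1)$-regular.
- Otherwise, either the new $|h_\ell|$ is at most 1, or $|h_\ell|$ changes between 2 and 3 with the sign unchanged. Level $\ell-1$ stays idle. The new state is $(\ell+1)$-regular if $z_\ell$ has reached its end, and $\ell$-regular otherwise.

*Counting steps.* Start from the $L$-regular state $z_L=0$, $z_{L-1}=M$, $z_{L-2}=0$, and so on. The run continues until $z_L=M$.

Call a passage of $z_i$ from one end of $\{0,\dots,M\}$ to the other a *sweep*. If $i\ge2$ and $z_i$ is at a peak, regularity forces level $i-1$ to be idle. Then $z_{i-1}=M$ when $h_i=3$, and $z_{i-1}=0$ when $h_i=-3$. A sweep of level $i$ visits $m+1$ peaks of alternating sign, so it contains $m$ sweeps of level $i-1$. The run therefore has at least $Mm^{L-1}\ge m^{k-1}$ steps.

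*Parameters.* Take the largest odd $m$ with $k(C_0m^4+6m)\le n$. Divide the $n-LM$ anchors as evenly as possible. For suitable $c$ and $C$, we get $m\ge\max(3,(cn/k)^{1/4})$ and $C_0m^4\le N\le n$.

Finally, consider a grid of mesh $N^{-2}/(2n)$. Each point has at least $n$ grid points within distance $N^{-2}$, so we can move all points to distinct grid points. The diameter is $O(\rho^L)$ and $\rho\le10\sqrt m$, so

$$\Delta=O\big(n^3(10\sqrt m)^{k-1}\big). \tag{6}$$

This completes the proof. $\square$

**Corollary 3.9.** *For $d\ge3$ and $2\le k\le n^{0.99}$, we have $T^*(n,k,d)=n^{\Theta(k)}$ as $n\to\infty$. Further, for every $0<\lambda<2$ and all large $k$, there is an instance in $\mathbb R^3$ with $n=O_\lambda(k)$ on which every order takes at least $2^k\Delta^\lambda$ steps.*

*Proof.* The first claim combines Corollary 3.6 and Theorem 3.7. For the second, fix an odd $m$ with $m^{1-\lambda/2}\ge400$, and let $n=k(C_0m^4+6m)$. By (6), $m^{k-1}/\Delta^\lambda\ge4^{k-1}/O(n^6)$, which exceeds $2^k$ for large $k$. $\square$

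## 4 Discussion

**Is the spread necessary?** For fixed $k$ it is not. For growing $k$ it is, and the smallest exponent asked for in Section 2.3 is exactly 2. The same conclusions hold for the lazy method, whose bounds may also depend polynomially on $1/\varepsilon$. With $\varepsilon\le n^{-2}$, it follows the run in Theorem 3.7 step for step.

**Can a better order help?** It cannot improve the worst case beyond the constant in the exponent. Our instances offer only one move at a time, so cyclic, greedy and random orders coincide. Skipping only delays the same moves.

**How does the sequential method compare to Hartigan–Wong?** The latter accepts every single-point move that lowers the cost [7]. Its moves need not have a margin, and it has exponentially long runs for $k=2$ [11]. Accepting only moves of misclassified points reduces this to $O(n^3\log n)$.

**How much randomness suffices for Lloyd's method?** With $\kappa=n^{-2}$, each step is exactly a Lloyd iteration with probability at least $1-1/n$. The run ends at an exact fixed point of Lloyd's method after $n^{O(k)}$ expected steps, and the data are never perturbed. Since the dimension plays no role, this also covers kernel $k$-means.

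## 5 Related Work

Dasgupta [5] asked how fast $k$-means converges. The closest work to ours is that of Har-Peled and Sadri [6], who introduced the lazy method and bounded the gain of a step in terms of the smallest distance between points. We compare the gain with the scatter of the interacting clusters instead. For Lloyd's method, superpolynomial lower bounds are due to Arthur and Vassilvitskii [2] and Vattani [17], and Roughgarden and Wang [15] showed that the method can solve PSPACE-complete problems. Smoothed bounds appear in [1, 3], and a graph of the reassignments between clusters is also used in [1]. A recent Frank–Wolfe analysis gives rates for approximate stationarity [13], whereas we count steps to exact termination.

The gain of a single move in Appendix A.1 is the standard formula behind the Hartigan–Wong method [7, 16]. Exponential runs of that method are constructed in [11, 12]. Lemma 3.4 adapts a lemma of Goemans on geometrically growing subset sums, which Radzik [14] used to prove strongly polynomial bounds for Newton's method.

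## 6 Conclusion

We determine the worst-case number of steps of sequential $k$-means up to the constant in the exponent. A margin on each step gives an $n^{O(k)}$ bound that is independent of dimension and spread. Forced runs in three dimensions match this bound, and show that quadratic dependence on the spread cannot be improved when $k$ is unbounded.

**Limitation.** The constants in the exponents differ, being about $1/4$ in the lower bound and about $3$ in the upper bound. The lower bound needs $d\ge3$, and covers the lazy method only for small $\varepsilon$. Theorem 3.5 does not apply to Lloyd's method with $\kappa=0$, where simultaneous moves can cancel.

## A Complete Proofs and Derivations

### A.1 Proof of Lemma 3.2

Let $Y$ be the set of points moved in step $t$, and let $Z_a=\sum_{x\in C_a^{t+1}}(x-\mu_a^t)$. By (1),

$$\Phi_t-\Phi_{t+1}=\sum_{x\in Y}(\alpha_x^2-\beta_x^2)+\sum_{a:\,C_a^{t+1}\ne\emptyset}\frac{\|Z_a\|^2}{|C_a^{t+1}|}. \tag{7}$$

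All terms are nonnegative. For a misclassified $x\in C_a$ with target $b$, call $\{a,b\}$ its pair and put $\delta_x=\|\mu_a-\mu_b\|$. Then $0<\delta_x\le\alpha_x+\beta_x\le2\alpha_x$.

*Sequential.* Let $E_t$ consist of the pair of the selected point $x$. Since $\alpha_x>0$, we have $|C_a|\ge2$. Also $\|Z_a\|=\alpha_x$ and $\|Z_b\|=\beta_x$. By (7) and Cauchy–Schwarz, the gain is at least

$$\frac{\alpha_x^2}{|C_a|-1}+\frac{\beta_x^2}{|C_b|+1}\ge\frac{(\alpha_x+\beta_x)^2}n\ge\frac{\delta_x^2}n .$$

*Lazy.* Let $E_t$ consist of the pairs of the moved points. Each moved point satisfies $\alpha_x^2-\beta_x^2\ge\frac{\varepsilon}{2+\varepsilon}(\alpha_x+\beta_x)^2\ge\varepsilon\delta_x^2/3$.

*Skipping.* Let $E_t$ consist of the pairs of all misclassified points. Among them, let $x\in C_a$ maximise $\delta_x$, and fix the coins of the other points. The two possible values of $Z_a$ differ by $x-\mu_a$, so one of them has norm at least $\alpha_x/2\ge\delta_x/4$. That outcome has probability at least $\kappa$. In it, $Z_a\neq0$, so $C_a^{t+1}$ is nonempty and (7) is at least $\delta_x^2/(16n)$. $\square$

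### A.2 Proof of Lemma 3.3

Add the edges of $E_s,E_{s+1},\dots$ one at a time, and record the components whenever the rank increases. This gives groupings $\Pi_0,\dots,\Pi_r=\Pi$, where $\Pi_0$ consists of singletons. Put $V_j=W_{\Pi_j}(s)$ and $g_j=\Phi_s-\Phi_{\tau_j(s)}$. Note that $V_0=0$.

The $j$-th increase is caused by a pair $\{a,b\}\in E_t$ with $t=\tau_j(s)-1$. It joins two groups $Q\ni a$ and $Q'\ni b$, which contain $n_Q$ and $n_{Q'}$ points. At time $t$, equation (1) gives

$$\begin{aligned}
W_{\Pi_j}(t)-W_{\Pi_{j-1}}(t)&=\frac{n_Qn_{Q'}}{n_Q+n_{Q'}}\|m_Q-m_{Q'}\|^2\\
&\le\frac{3n}4\big(\|m_Q-\mu_a\|^2+\|\mu_a-\mu_b\|^2+\|\mu_b-m_{Q'}\|^2\big)\\
&\le\frac{3n}4\Big(W_{\Pi_{j-1}}(t)+\frac{\Phi_t-\Phi_{t+1}}\gamma\Big).
\end{aligned}$$

The last line uses that both clusters are nonempty and that step $t$ is productive.

No pair in $E_s,\dots,E_{t-1}$ crosses $\Pi_{j-1}$ or $\Pi_j$. By (2), the left side is $V_j-V_{j-1}$, and $W_{\Pi_{j-1}}(t)=V_{j-1}+\Phi_s-\Phi_t$. Since $\gamma\le1$ and $1+3n/4\le n$, we get $V_j\le n(V_{j-1}+g_j/\gamma)$. Hence

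$$V_r\le\frac1\gamma\sum_{j=1}^rn^{r-j+1}g_j .$$

If $g_j<\eta_jV_r$ for every $j$, then $V_r<V_r\sum_j2^{j-r-1}\le V_r$, which is impossible. So $g_j\ge\eta_jV_r$ for some $j$, and (2) turns this into (3). $\square$

### A.3 Proof of Lemma 3.4

During the interval, each point $x$ stays in one group $Q$, and $v_x=x-m_Q$ is constant. We have

$$W_\Pi(t)=\sum_a\frac1{|C_a^t|}\Big\|\sum_{x\in C_a^t}v_x\Big\|^2 .$$

Suppose that the times $t_i$ exist. Let $y_i$ be the longest of the vectors $\sum_{x\in C_a}v_x$ at time $t_i$. Then $\|y_i\|^2/n\le W_\Pi(t_i)\le n\|y_i\|^2$. Thus $y_1\ne0$ and $\|y_{i+1}\|\ge n^{3/2}\|y_i\|\ge2n\|y_i\|$.

Consider the $(2n)^{2n+1}$ sums $\sum_ib_iy_i$ with $b_i\in\{0,\dots,2n-1\}$. They are distinct. In the difference of two of them, the highest differing index $i$ contributes norm at least $\|y_i\|$. The lower indices contribute at most $(2n-1)\sum_{l<i}(2n)^{l-i}\|y_i\|<\|y_i\|$.

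On the other hand, each sum is a combination of the $n$ vectors $v_x$ with integer coefficients between $0$ and $(2n+1)(2n-1)=4n^2-1$. There are at most $(2n)^{2n}$ such combinations, a contradiction. $\square$

### A.4 Proof of Lemma 3.8

The offsets will satisfy $|\theta_{ij}|=O(m)$. All constants in $O(\cdot)$ are absolute and independent of $C_0$. We first treat the undisplaced points.

*Centroids.* Besides its anchors, cluster $l$ has at most $2M$ points, each within $O(\rho w_l)$ of $c_l$. We sum their displacements from $c_l$, using $\sum_{j\le z}u_j=h(z)-3$ and $\sum_{j>z}u_j=-3-h(z)$. This gives $\mu_l=c_l+D_l/N+O(m^2\rho w_l/N^2)$, where

$$D_l=\Big[-z_lw_le_l+\tfrac35(h_l-3)w_{l-1}e_{l-1}\Big]+\Big[(M-z_{l+1})w_{l+1}e_{l+1}-\tfrac35(3+h_{l+1})w_le_l\Big].$$

The first bracket is omitted for $l=0$, and the second for $l=L$. In particular,

$$\|\mu_l-c_l\|=O(m\rho w_l/N). \tag{8}$$

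*Item 1.* For $l\ne l'$ we have $\|c_l-c_{l'}\|\ge2w_{\max(l,l')}$. By (8), each anchor is closer to its own centroid than to any other by at least 1.

Let $\bar p$ be $p_{ij}$ with its offset set to zero. Its squared distance to both $c_{i-1}$ and $c_i$ is $w_i^2+\frac9{25}w_{i-1}^2$. For $l>i$, its distance to $c_l$ is at least $w_l\ge\rho w_i$. For $l\le i-2$,

$$\bar p-c_l=w_ie_i+\big(2+\tfrac35u_j\big)w_{i-1}e_{i-1}+(c_{i-2}-c_l).$$

All three terms have nonnegative coordinates, so $\|\bar p-c_l\|^2\ge w_i^2+\frac{49}{25}w_{i-1}^2$. For $l\le i$, replacing $\bar p$ and $c_l$ by $p_{ij}$ and $\mu_l$ changes the squared distance by $O(m\rho w_i^2/N)$. This is below $w_{i-1}^2/4$ when $C_0$ is large. For $l>i$, the distance stays above $w_l/2$ by (8). Hence every other centroid is farther from $p_{ij}$ than both $\mu_{i-1}$ and $\mu_i$, by $\Omega(w_i/\rho^2)$.

*Items 2 and 3.* Define

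$$F_{ij}=\frac{5N}{2w_i^2}\big(\|p_{ij}-\mu_{i-1}\|^2-\|p_{ij}-\mu_i\|^2\big).$$

Expanding around $c_{i-1}$ and $c_i$, we get

$$F_{ij}=10\theta_{ij}+\frac5{w_i^2}\big(\langle\bar p-c_i,D_i\rangle-\langle\bar p-c_{i-1},D_{i-1}\rangle\big)+O(m^2\rho^2/N).$$

Since $\rho^2=O(m)$ and $N\ge C_0m^4$, the error term $\xi$ satisfies $|\xi|\le\rho^{-2}/2$ for large $C_0$. Any three consecutive vectors $e_l$ are orthonormal, so

$$F_{ij}=10\theta_{ij}+K_i+10z_i+3h_{i+1}+3\rho^{-2}u_j\big(z_{i-1}+\tfrac65h_i\big)+\xi .$$

Here $K_i=9-5M$ for $i<L$, and $K_L=-6-5M$ accounts for the convention $h_{L+1}=2$. We can therefore choose $\theta_{ij}=O(m)$, independently of the state, so that

$$F_{ij}=I_{ij}+3\rho^{-2}R_{ij}+\xi,$$

where

$$R_{ij}=\begin{cases}u_j\big(z_{i-1}+\frac65h_i\big)&\text{if }\sigma_{ij}=0,\\[2pt] u_j\big(z_{i-1}-\zeta_j+\frac65(h_i-2\chi_j)\big)+\frac12\sigma_{ij}&\text{otherwise.}\end{cases}$$

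We have $|R_{ij}|\le M+7\le9m$, so $3\rho^{-2}|R_{ij}|\le1/3$. Thus $F_{ij}$ has the sign of the integer $I_{ij}$ whenever $I_{ij}\ne0$. This is item 2.

For a gate, $u_j=\sigma_{ij}\chi_j$ and $\chi_j(z_{i-1}-\zeta_j)=-|z_{i-1}-\zeta_j|$. Under the hypotheses of item 3, it follows that $R_{ij}=\sigma_{ij}(\frac12-|z_{i-1}-\zeta_j|)$. This has absolute value at least $1/2$, so it determines the sign of $F_{ij}$.

*Slack.* In both cases $|F_{ij}|\ge\rho^{-2}$, and both distances are at most $1.5w_i$. They therefore differ by at least $w_i/(8\rho^2N)$, which is at least $10w_i/N^2$ for large $C_0$. Displacing every point by at most $N^{-2}$ changes each point-to-centroid distance by at most $2N^{-2}$. All the comparisons above survive. The two distances still differ by at least $6w_i/N^2$ and are at most $2w_i$, so their ratio exceeds $1+N^{-2}$. $\square$
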